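\documentclass[twocolumn]{autart}
\usepackage{amsmath,amssymb}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\def\rea{\mathbb{R}}
\def\ep{\varepsilon}
\def\cald{\mathcal{D}}
\def\calt{\mathcal{T}}
\def\calv{\mathcal{V}}
\def\calg{\mathcal{G}}
\def\fg{\mathfrak{g}}
\def\fa{\mathfrak{a}}
\def\ad{\mathrm{ad}\,}
\def\bp{\noindent{\em Proof.} }
\def\done{\hfill$\blacksquare$}

\begin{document}
\begin{frontmatter}

\title{Exact Range Estimation with a Biased Gyroscope under Interval Excitation: Analytic Observers with Resets Need Four Visual Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Observer Design; Nonlinear Systems; Range Estimation; Interval Excitation
\end{keyword}

\begin{abstract}
With a calibrated gyroscope, one interval of excitation suffices for a finite-dimensional observer to find the range of a single visual feature (Yi et al., {\em Automatica}, vol. 146, 2022). We determine what remains of this property when the gyroscope has an unknown constant bias. Motions are generic, in the sense of arbitrarily small random perturbations of a nominal one. Observers may integrate any finite-dimensional analytic differential equations driven by the bearings and inertial readings (not their derivatives), with finitely many measurable resets at prescribed times. The data from one feature determine the state almost surely. Nevertheless, with three or fewer features, every such observer recovers a range, the velocity or a bias exactly with probability zero. If the robot then cruises at constant velocity without rotating, asymptotic estimation of range and velocity fails as well. With four features, an observer in the same class recovers the whole state with probability one.
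\end{abstract}
\end{frontmatter}

\section{Introduction}

A monocular camera gives the direction of a feature point but not its distance, which has to be inferred from the motion of the robot. A batch method does this by fitting a model to the stored signals, whereas an observer keeps only a finite-dimensional state. This paper asks whether that compression loses anything when the motion is informative for a finite time only.

Classical range observers use a velocity measurement and require instantaneous observability \cite{KA} or persistency of excitation (PE) \cite{DOG,HS}. In \cite{YJM}, Yi, Jin and Manchester replace the velocity by a biased accelerometer, leave gravity unknown, and obtain global convergence under interval excitation (IE). Their tool is the parameter estimation-based observer (PEBO) \cite{ORT15,ORT21}. More generally, for state-affine systems, observability on one interval suffices for a globally convergent observer \cite{WOB}. For general nonlinear systems, existence of a PEBO is studied in \cite{YFO}. There the change of coordinates depends on the past input, and the parameter is identified by a batch optimization.

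The design in \cite{YJM} needs the true rotational velocity. An unknown gyro bias multiplies the unmeasured states, so the model is no longer state-affine. The bias is locally observable \cite{MAR} and can be sought by batch optimization \cite{KAI}. A recent observer for unknown landmarks estimates it with local stability under uniform observability \cite{ABI}. In preintegration the accelerometer bias can be handled exactly \cite{BB}, while the gyro bias is treated to first order \cite{FOR}. These results leave open whether a better choice of filters would extend the IE guarantee to a biased gyroscope.

We prove that it would not. Consider any finite-dimensional analytic filters driven by at most three bearings and the inertial readings, with finitely many resets at prescribed times. For a generic motion, the unmeasured state has a {\em probability density} conditionally on everything the observer has recorded (Proposition \ref{p:main}). Exact estimation therefore has probability zero, although the signals determine the state (Proposition \ref{p:obs}). This holds without noise, for every observer dimension, and for arbitrarily small prior uncertainty. In particular, the principle of \cite{WOB} does not extend to this nonlinear system within the class of analytic observers.

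The second contribution is that three is the exact limit. With four features we construct an observer in the same class that is almost surely exact and needs no initial guess (Proposition \ref{p:four}).

The closest negative result we know is the nonexistence of finite-dimensional filters for the stochastic cubic sensor \cite{HMS}. It concerns conditional statistics of noisy data, whereas our observer has to be right only on the noise-free signals that the plant can produce. Our proof uses a small parameter, in the spirit of Poincar\'e's non-integrability arguments. The relevant Lie brackets are rational in the unmeasured state, so their generic rank can be bounded from below by letting the bias tend to infinity. We do this at a configuration where rotation about the bias axis looks, to first order, like a translation.

{\em Notation.} We write $e_1,e_2,e_3$ for the standard basis of $\rea^3$, $c_\times$ for the matrix of $c\times(\cdot)$, and $\Pi_y=I_3-yy^\top$ for $y\in\mathbb S^2$. The space $C_0(I)$ consists of the continuous inputs that vanish at the ends of the interval $I$, with the uniform norm. The ring of convergent real power series in $x$, centred at its base value, is $\rea\{x\}$. For tuples of scalars $r_i$ and vectors $z_i$, we set $r\circ z=(r_iz_i)_i$. ``Almost surely'' is abbreviated a.s.

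\section{Model and Problem Formulation}

Let $z_1,\dots,z_n$ be the positions of $n$ fixed, unknown feature points, $v$ the linear velocity and $\gamma$ the gravity vector, all in the body-fixed frame. The gyroscope and accelerometer readings are $u=(\Omega,a)$, with constant biases $b_g,b_a$. The model is
\begin{equation}\label{model}
\begin{aligned}
\dot z_i&=(b_g-\Omega)\times z_i-v,\\
\dot v&=(b_g-\Omega)\times v+a+b_a+\gamma,\\
\dot\gamma&=(b_g-\Omega)\times\gamma ,
\end{aligned}
\end{equation}
and the camera measures $y_i=z_i/r_i$, where $r_i=|z_i|$. For $n=1$ and $b_g=0$ this is the model of \cite{YJM}. The state $X=(z,v,\gamma,b_a,b_g)$ splits into $y$ and the {\em hidden state}
$$
w=(r,v,\gamma,b_a,b_g)\in\rea^{n+12}.
$$
We describe a generic motion on $[0,t_f]$ as follows.

\begin{assumption}\label{a:1}\rm
The state $X(0)$ has a density, and
$$
u=u_\star+\textstyle\sum_{j\ge1}\lambda_j\varphi_j
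$$
with deterministic continuous $u_\star,\varphi_j$. The real random variables $\lambda_j$ have densities, are independent of each other and of $X(0)$, and satisfy $\sum|\lambda_j|\|\varphi_j\|_\infty<\infty$ a.s. For every open interval $I\subset(0,t_f)$, the $\varphi_j$ supported in $I$ span a dense subspace of $C_0(I)$.
\end{assumption}

The density of $X(0)$ may be supported in any ball, and the perturbation of $u_\star$ may be smooth and arbitrarily small. Given $u$ and the other initial states, $z(t)$ is obtained from $z(0)$ by a rigid motion that is $C^1$ in $t$. Hence
\begin{equation}\label{avoid}
\parbox{0.8\linewidth}{$z(\cdot)$ a.s. avoids any given semialgebraic set of codimension at least two.}
\end{equation}
In particular, the robot a.s. never meets a feature.

\begin{definition}\label{d:1}\rm
An {\em analytic observer with resets} consists of times $0=t_0<\dots<t_m=t_f$ and filters
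\begin{equation}\label{filter}
\dot\zeta=F^k(t,\zeta,y,u),\quad \zeta(t_k)=J^k(s_k)\in\rea^{N_k}
\end{equation}
on $[t_k,t_{k+1}]$. Each $F^k$ is real analytic on an open set, and each $J^k$ is Borel measurable. The {\em record} is $s_0=(y,u)(0)$ and
$$
s_{k+1}=\big(s_k,\ \zeta(t_{k+1}^-),\ y(t_{k+1}),\ u(t_{k+1})\big).
$$
If \eqref{filter} has no solution on the whole interval, a failure symbol is recorded in place of $\zeta$. An estimate at time $t_f$ is any Borel function of $s_m$.
\end{definition}

The class contains the observer of \cite{YJM}, and Riccati observers and extended Kalman filters with analytic gains. It also contains continuous-time preintegration followed by arbitrary optimization over all keyframes. Filters can be retuned at each reset, since constants can be stored in $\zeta$.

\begin{prob}\rm
Under Assumption \ref{a:1}, find the least $n$ for which an analytic observer with resets returns $w(t_f)$ exactly, a.s., when
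\begin{itemize}
\item[\bf P1] $b_g$ is given to the observer; or
\item[\bf P2] $b_g$ is unknown.
\end{itemize}
\end{prob}

Once $w(t_f)$ is known, integrating \eqref{model} gives the state at all later times, with no further excitation.

We shall use two standard tools, proved in Appendix \ref{app:tools}.

\begin{lemma}\label{l:null}\rm
Let $x=x_\star+\sum\lambda_j\varphi_j$ be a random element of a Banach space in which the $\varphi_j$ have dense span. Suppose that, for all large $k$, $(\lambda_1,\dots,\lambda_k)$ has a density and is independent of the other coefficients. Then $x$ a.s. avoids
\begin{itemize}
\item[(a)] the zero set of an analytic function on an open set, if this zero set is nowhere dense;
\item[(b)] the preimage of a null set under a $C^1$ submersion from an open set to a finite-dimensional manifold.
\end{itemize}
\end{lemma}

Consider an analytic system $\dot\chi=f(t,\chi,u)$ and a point $(t',\chi_0,u_0)$. Its (strong) {\em accessibility algebra} is the smallest Lie algebra that contains the fields $\partial_u^\alpha f(\cdot,\cdot,u_0)$, $|\alpha|\ge1$, and is stable under brackets with the drift $\partial_t+f(\cdot,\cdot,u_0)$. The dimension $q$ of its space of values at $(t',\chi_0)$ is the {\em accessibility rank}.

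\begin{lemma}\label{l:rank}\rm
Consider the continuous inputs with $u(t')=u_0$ whose solution from $\chi_0$ exists on $I=[t',t'']$. The endpoint map $u\mapsto\chi(t'')$ is analytic and has rank at most $q$. Its restriction to any coset of $C_0(I)$ has rank $q$ on a dense subset of its domain.
\end{lemma}

Finally, for $c\in\rea^3$ define
$$
\begin{aligned}
L_c&=\textstyle\sum_i(c\times z_i)\cdot\partial_{z_i}+(c\times v)\cdot\partial_v+(c\times\gamma)\cdot\partial_\gamma,\\
T_c&=\textstyle\sum_ic\cdot\partial_{z_i},\qquad V_c=c\cdot\partial_v .
\end{aligned}
$$
The right-hand side of \eqref{model} is $L_{b_g-\Omega}-T_v+V_{a+b_a+\gamma}$. The nine fields $L_j,T_j,V_j$ obtained for $c=e_j$ are called the {\em plant fields}. For constant $c,c'$ the fields $T$ and $V$ all commute, and
\begin{equation}\label{br}
\begin{gathered}
{[L_c,L_{c'}]}=L_{c'\times c},\quad [T_c,L_{c'}]=T_{c'\times c},\\
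[V_c,L_{c'}]=V_{c'\times c}.
\end{gathered}
\end{equation}
For non-collinear features, \eqref{model} has accessibility rank nine.

\section{Range Estimation with Known Gyro Bias}

We first show that the signals contain all the information needed, even when $b_g$ is unknown. We then solve {\bf P1}.

\subsection{Observability on an Interval}

\begin{proposition}\label{p:obs}\rm
Let $n\ge1$ and $0\le t'<t''\le t_f$. Under Assumption \ref{a:1}, a.s. $X(t')$ is the only state which, with the input $u$, produces the measured bearings on $[t',t'']$.
\end{proposition}

\bp It suffices to take $n=1$. We claim that two distinct states $X,X'$ cannot give the same bearing on an interval $I$ for an open set of inputs in a coset of $C_0(I)$.

Suppose they do. If a smooth function of $(X,X')$ vanishes along all these solutions, so does its time derivative, which is affine in $u(t)$. A narrow spike changes $u(t)$ by a fixed amount and the states arbitrarily little. Hence the coefficient of $u(t)$ vanishes too.

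Write $\delta$ for differences between the two solutions. From $\dot y=(b_g-\Omega)\times y-\Pi_yv/r$ we obtain
$$
\delta b_g\times y-\Pi_y(v/r-v'/r')=0 .
$$
The coefficient of $a$ in its derivative gives $r=r'$. Thus $z=z'$ and $\delta b_g\times z=\delta v$. The coefficient of $\Omega$ in the derivative of the last identity gives $(c\times\delta b_g)\times z=0$ for all $c$. So $\delta b_g=0$, $\delta v=0$ and $\delta b_a+\delta\gamma=0$. One more derivative gives $\delta\gamma=0$, and the claim follows.

We now use the dimension argument of \cite{SUS,SON}. Split $[t',t'']$ into 16 subintervals. Let $\mathcal Z_k\subset\rea^{15}$ be the set of states other than $X(t')$ whose solutions avoid $z=0$ and reproduce $y$ on the first $k$ subintervals. It is the zero set of the analytic function $\int|y-y'|^2dt$ on an open set, hence a countable union of analytic manifolds.

Condition on $X(0)$ and on all coefficients except those supported in the interior of subinterval $k+1$. This fixes $\mathcal Z_k$. Choose a countable dense subset of each of its manifolds. By the claim and Lemma \ref{l:null}(a), a.s. none of these points lies in $\mathcal Z_{k+1}$. So the dimension drops at each step until the set is empty, and $\mathcal Z_{16}=\emptyset$. \done

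\subsection{Observer Design}

The following is the PEBO construction of \cite{ORT21,YJM}, in a form that will be reused in Section \ref{s:four}.

\begin{proposition}\label{p:known}\rm
Under Assumption \ref{a:1}, if $b_g$ is available at time $t'$, then a polynomial filter on $[t',t'']$ yields $X(t'')$ a.s. Hence the answer to {\bf P1} is $n=1$.
\end{proposition}

\bp Treat each feature separately. The vector $x=(z,v,\gamma,b_a)$ satisfies $\dot x=\mathsf Ax+\mathsf Ba$, with $\mathsf A$ affine in $\Omega-b_g$, and $\Pi_y\mathsf Cx=0$, where $\mathsf Cx=z$. Set $\psi^\top=\Pi_y\mathsf C\Psi$ and integrate
$$
\begin{aligned}
\dot\xi&=\mathsf A\xi+\mathsf Ba,&\dot\Psi&=\mathsf A\Psi,\\
\dot\Phi&=\psi\psi^\top,&\dot{\mathsf Y}&=-\psi\Pi_y\mathsf C\xi,
\end{aligned}
$$
from $\Psi(t')=I$ and zero values of the other states. With $\theta=x(t')$ we have $x=\xi+\Psi\theta$ and $\mathsf Y=\Phi\theta$. Adding a small vector of $\ker\Phi(t'')$ to $\theta$ does not change the bearing. By Proposition \ref{p:obs}, $\Phi(t'')$ is therefore a.s. invertible. \done

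\section{Three Features with Unknown Gyro Bias}

This section contains the main result. In the first two subsections $n=3$.

\subsection{Geometry of Three Bearings}

Put $\eta_i=z_i-z_1$ and $\eta=(\eta_2,\eta_3)$. The shape of the feature triangle is $d=(d_{12},d_{23},d_{13})$, with $d_{ij}=(z_i-z_j)^\top(z_i-z_j)$. Let $\calg$ be the set of linearly independent triples of bearings for which
$$
c_{12}c_{13}\ne c_{23},\quad c_{12}c_{23}\ne c_{13},\qquad c_{ij}:=y_i^\top y_j .
$$
This set has full measure. Fix $y_0\in\calg$, and let $b\in\rea^3$ be an additional variable, which will be the rescaled bias.

The first lemma selects a point on the classical danger cylinder of the three-point pose problem \cite{HAR}.

\begin{lemma}\label{l:point}\rm
The Jacobian determinant of $r\mapsto d(r\circ y_0)$ is not identically zero. Moreover, there are $r^\star\in(\rea\setminus\{0\})^3$, $b^\star\ne0$, and rational functions $z^\star,k_1,k_2,k_3$ of $(\eta,b)$ with the following properties. They are regular at $(z,b)=(r^\star\circ y_0,b^\star)$, they satisfy $z^\star=z_1$ at this point, and identically
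\begin{equation}\label{horo}
b\times\eta_i=k_i(z^\star+\eta_i)-k_1z^\star,\quad i=2,3 .
\end{equation}
\end{lemma}

With $\nu=k_1z^\star-b\times z_1$, identity \eqref{horo} gives $(L_b+T_\nu)z_i=k_i(z^\star+\eta_i)$ for $i=1,2,3$. Therefore
\begin{equation}\label{blind}
(L_b+T_\nu)\,y_i=-\frac{k_i}{r_i}\Pi_{y_i}(z_1-z^\star).
\end{equation}
So where $z_1=z^\star$, a translation hides the rotation about $b$ from the camera to first order.

The second lemma concerns the fields
$$
K=\mathrm{Frac}\big(\rea\{y\}[r,v,b]\big),\qquad C=\rea(d,b)\subset K .
$$
The plant fields act on $K$ as derivations and annihilate $C$.

\begin{lemma}\label{l:alg}\rm
Let $f\in K$.
\begin{itemize}
\item[(a)] If all plant fields annihilate $f$, then $f\in C$.
\item[(b)] If all $T_j,V_j$ annihilate $f$ and $L_bf\in C$, then $L_bf=0$.
\item[(c)] If $f$ is a finite $C$-linear combination of elements of $\rea\{y\}$ and $T_iT_jf=0$ for all $i,j$, then $f\in C$.
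\end{itemize}
\end{lemma}

Both lemmas are proved in Appendix \ref{app:geo}.

\subsection{Nonexistence of Regression Models}

A regression model is a relation between the states of the filter and the plant that holds for all inputs. It confines their cascade to a lower-dimensional set. We show that, for a generic hidden state, the cascade has all the directions of the plant and all those the filter would have if $y$ were a free signal.

\begin{proposition}\label{p:lie}\rm
Let $y_0\in\calg$, and let $F$ be analytic near $(t',\zeta_0,y_0,u_0)$. Let $q$ be the accessibility rank there of $\dot\zeta=F(t,\zeta,y,u)$, with $(y,u)$ regarded as a free input. Then the cascade of \eqref{model} and this filter has accessibility rank at least $q+9$ at $(t',\zeta_0,y_0,w,u_0)$, for all $w$ outside a proper algebraic set.
\end{proposition}

\bp {\em Step 1: scaling.} In the coordinates $(y,r)$ the cascade is defined for non-zero $r_i$ of either sign. Its iterated brackets at $(t',\zeta_0,y_0)$ are polynomial in $w$ and the $1/r_i$. It is thus enough to find one $w$ with rank at least $q+9$.

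Write $u_0=(\Omega_0,a_0)$ and restrict to the invariant set
$$
\gamma=0,\quad b_a=-a_0,\quad b_g=\Omega_0+b/\ep .
$$
Substitute $\ep^2r$ for $r$ and $\ep v$ for $v$. Up to non-zero constant factors, the drift and the generators of the accessibility algebra become
\begin{equation}\label{gen}
\begin{gathered}
D=L_b-T_v+\ep(\partial_t+F_0),\\
Z_j=L_j+F_j,\quad Y_j=V_j+\ep G_j,\quad H_\alpha .
\end{gathered}
\end{equation}
Here $F_0=F$, $F_j=-\partial F/\partial\Omega_j$, $G_j=\partial F/\partial a_j$ and $H_\alpha=\partial_u^\alpha F$ with $|\alpha|\ge2$, all evaluated at $u_0$. These fields are {\em vertical}, meaning that they have only $\zeta$-components, and they depend only on $(t,\zeta,y)$. We write $F_c=\sum_{j=1}^3 c_jF_j$, and similarly $G_c,Z_c$. For a plant field $W$ and a vertical field $H$, the bracket $[W,H]$ is the componentwise derivative $WH$.

Let $A$ be the localization of $\rea\{t,\zeta,y\}[r,v,b,\ep]$ at the {\em base point} $(t',\zeta_0,y_0,r^\star,0,b^\star,0)$. It is a Noetherian local ring. Let $\calt$ be the free $A$-module generated by the $\partial_{\zeta_k}$ and the plant fields. Let $\cald$ be the set of $\Theta\in\calt$ such that, for some $k\ge0$, $\ep^k\Theta$ is an $A$-linear combination of elements of the accessibility algebra. Then $\cald$ is a submodule, it is closed under brackets and under $\ad D$, and
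\begin{equation}\label{sat}
\Theta\in\calt,\ \ep\Theta\in\cald\quad\Longrightarrow\quad\Theta\in\cald .
\end{equation}
A bar denotes reduction modulo $\ep$. We use Krull's intersection theorem \cite[Ch.~10]{AM}: $\bigcap_k\fa^kM=0$ for every proper ideal $\fa$ and finitely generated module $M$ over a Noetherian local ring.

{\em Step 2: $\bar\cald$ contains the plant fields.} From $Y_j$ we get $V_j\in\bar\cald$. From $[V_j,\bar D]=V_{b\times e_j}-T_j$ we get $T_j\in\bar\cald$. So $\ad L_b$ preserves $\bar\cald$. Computing $[T_i,Z_j]$ and $[L_b,Z_j]+Z_{b\times e_j}$ with \eqref{br} gives
\begin{equation}\label{zero}
T_iF_j\in\bar\cald,\qquad L_bF_j+F_{b\times e_j}\in\bar\cald .
\end{equation}
Let $\mu$ be the class of $F_{b\times e_j}$ in $M=\bar\calt/\bar\cald$. Let $\fa$ be the ideal generated by the components $\vartheta_i$ of $z_1-z^\star$. By \eqref{zero}, $-\mu$ is the class of $(L_b+T_\nu)F_j$. Since $F_j$ depends on the plant only through $y$, \eqref{blind} shows that $\mu\in\fa M$.

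The operator $E=\sum_i\vartheta_i\,\ad T_i$ acts on $M$, and $E\mu=0$ by \eqref{zero}. As $z^\star$ depends only on $(\eta,b)$, we have $T_i\vartheta_l=\delta_{il}$. Hence $E$ acts on $\fa^kM/\fa^{k+1}M$ as multiplication by $k$. By induction $\mu\in\fa^kM$ for all $k$, so $\mu=0$.

It follows that $L_{b\times e_j}\in\bar\cald$ for each $j$. Since $b^\star\ne0$, these fields and their brackets generate all $L_j$. Thus $\bar\cald$ is the sum of the span of the plant fields and a module $\calv$ of vertical fields. The module $\calv$ is closed under brackets and under all plant fields, and it contains $F_1,F_2,F_3$ and the $H_\alpha$.

{\em Step 3: first-order identities.} A matrix congruent to the identity modulo $\ep$ is invertible over $A$. So each plant field $W$ has a lift
$$
\tilde W=W+\ep\,\alpha(W)\in\cald
$$
with $\alpha(W)$ vertical. Extend the lift and $\alpha$ linearly over $A$. Apply \eqref{sat} to the difference between $[\tilde W,\tilde W']$ and the lift of $[W,W']$, and also to $[Y_i,Z_j-\tilde L_j]$. This gives
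\begin{align}
W\bar\alpha(W')-W'\bar\alpha(W)-\bar\alpha([W,W'])&\in\calv,\label{closed}\\
[G_i,F_j]-V_i\bar\alpha(L_j)&\in\calv.\label{GF}
\end{align}
Brackets with $D-\tilde L_b+\tilde T_v$ preserve $\cald$, and this field is divisible by $\ep$. By \eqref{sat},
\begin{equation}\label{Xi}
[\Xi,\bar\cald]\subset\bar\cald,\qquad \Xi:=\partial_t+F_0-\bar\alpha(L_b-T_v).
\end{equation}

Now localize $A$ at the prime ideal $(t-t',\zeta-\zeta_0,\ep)$, whose residue field is $K$. Denote the localized modules by $\cald'$ and $\calv'$. All the properties above persist.

Consider the finite $K$-linear combinations $p$ of Taylor coefficients, in $(t,\zeta)$ at $(t',\zeta_0)$, of the components of a vertical field. By Krull's theorem, $\calv'$ is the common kernel of those $p$ that vanish on it. Those of a given maximal order form a finite-dimensional $K$-space. Because $W\calv'\subset\calv'$, this space is stable under applying a plant field $W$ to the coefficients of $p$.

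The derivative of an element of its reduced row echelon basis has zeros in all pivot positions, so it vanishes. By Lemma \ref{l:alg}(a), this basis has coefficients in $C$. Let $P$ be the set of all $p$ with coefficients in $C$ and $p(\calv')=0$. We have shown that
\begin{equation}\label{test}
H\in\calv'\iff p(H)=0\ \mbox{ for all }p\in P .
\end{equation}
Every $p\in P$ commutes with the plant fields.

{\em Step 4: solving the identities.} For $p\in P$ put $\omega_p(W)=p(\bar\alpha(W))\in K$. We claim that
\begin{equation}\label{sol}
\begin{gathered}
\omega_p(V_j)=\omega_p(T_j)=0,\quad \omega_p(L_b)\in C,\\
p(G_j)=0,\quad p(F_0)\in C .
\end{gathered}
\end{equation}
Write $g_j=\omega_p(V_j)$, $\tau_j=\omega_p(T_j)$, $\ell=\omega_p(L_b)$ and $f=p(F_0)$. Comparing $Y_j$ with $\tilde V_j$ gives $g_j=p(G_j)$. So $g_j$ and $f$ are finite $C$-linear combinations of elements of $\rea\{y\}$. From \eqref{closed} and \eqref{br},
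\begin{equation}\label{cl2}
\begin{gathered}
V_i\tau_j=T_jg_i,\qquad V_i\ell=L_bg_i+(g\times b)_i,\\
T_i\ell=L_b\tau_i+(\tau\times b)_i .
\end{gathered}
\end{equation}
By \eqref{Xi}, $[W,\Xi]\in\calv$ for each plant field $W$. Lemma \ref{l:alg}(a) then yields
\begin{equation}\label{const}
\ell-v^\top\tau-f\in C .
\end{equation}
Applying $V_i$ to \eqref{const}, we obtain
\begin{equation}\label{tau}
\tau_i=L_bg_i+(g\times b)_i-\textstyle\sum_jv_jT_jg_i .
\end{equation}
Applying $V_k$ to \eqref{tau} gives $T_ig_k+T_kg_i=0$. Thus $T_jT_ig_k$ is symmetric in $(j,i)$ and skew-symmetric in $(i,k)$, so it vanishes. By Lemma \ref{l:alg}(c), $g\in C^3$, and \eqref{tau} becomes $\tau=g\times b$.

Now \eqref{cl2} and \eqref{const} give $T_if=(\tau\times b)_i\in C$. By Lemma \ref{l:alg}(c) again, $f\in C$, so $\tau\times b=0$. As $b^\top\tau=0$, we conclude that $\tau=0$, $g\times b=0$ and $\ell\in C$.

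It remains to show that $g=0$. For $c=b\times e_k$ we have $p(G_c)=g^\top c=0$ for every $p\in P$. Hence $G_c\in\calv'$, and so $[G_c,F_j]\in\calv'$. On the other hand, \eqref{GF} and \eqref{closed} give
$$
p([G_c,F_j])=V_c\,\omega_p(L_j)=g^\top(e_j\times c).
$$
So $c\times g=0$ for vectors $c$ that span a plane, and $g=0$. This proves \eqref{sol}.

{\em Step 5: $\calv'$ contains the accessibility algebra of the filter.} Let $\fg$ be the Lie algebra of those fields in $\calv'$ whose components belong to $\rea\{t,\zeta\}$.

Let $H(t,\zeta,y)$ be analytic and vertical, with $p(H)\in C$ for all $p\in P$. By the first statement of Lemma \ref{l:point}, $(y,d,b)$ are independent variables. We may therefore differentiate $p(H)$ in $y$ with $(d,b)$ fixed. By \eqref{test}, all Taylor coefficients of $H$ in $y$ at $y_0$ of positive order lie in $\fg$. If $p(H)=0$ for all $p$, so does the coefficient of order zero. By Step 2 and \eqref{sol}, $\fg$ thus contains all derivatives of $F$ of positive order in $(y,u)$ at $(y_0,u_0)$.

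We show that $\fg$ is stable under the drift. Let $S\in\fg$. Lifting $S$ to $\cald'$ and subtracting multiples of the $\tilde W$, we obtain a vertical field $S+\ep\beta\in\cald'$. Since $[W,S]=0$, its bracket with $\tilde W$ and \eqref{sat} give
$$
W\bar\beta-[S,\bar\alpha(W)]\in\calv' .
$$
For $p\in P$, the functional $p'=p([S,\cdot])$ also belongs to $P$. The last relation says that
$$
W\,p(\bar\beta)=\omega_{p'}(W).
$$
By \eqref{sol}, the element $p(\bar\beta)\in K$ satisfies the hypotheses of Lemma \ref{l:alg}(b). Hence $\omega_{p'}(L_b)=0$, and so $p([S,\bar\alpha(L_b-T_v)])=0$.

Together with \eqref{Xi} this gives $p([\partial_t+F_0,S])=0$ for all $p\in P$. Taking the coefficient of order zero in $y$, we get $[\partial_t+F_0(\cdot,\cdot,y_0),S]\in\fg$. So $\fg$ contains the accessibility algebra of the filter.

{\em Step 6: returning to $y_0$.} Let $\Gamma(y,r,v,b)$ be the matrix whose columns are generators of $\calv$, evaluated at $(t',\zeta_0)$. It is analytic near the base point. By Step 5 it has rank at least $q$ over $K$, hence on a dense open set.

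Each plant field satisfies $W\Gamma=\Gamma B_W$ for an analytic matrix $B_W$, so the rank is constant along its flow. The plant fields span the tangent spaces of the level sets of the submersion $(y,r,v,b)\mapsto(d,b)$. Near the base point, the rank therefore depends only on $(d,b)$, and it is at least $q$ for a dense set of these values.

By Lemma \ref{l:point}, the points with $y=y_0$ in any neighbourhood of the base point cover an open set of values $(d,b)$. So $\Gamma$ has rank at least $q$ at one of them. At that point, for small $\ep\ne0$, the lifts of the generators and the nine fields $\tilde W$ span at least $q+9$ dimensions. For $\ep\neq0$ their values are values of the accessibility algebra of the cascade. \done

\subsection{Nonexistence of Exact Observers}

\begin{proposition}\label{p:main}\rm ({\em Main result})
Let $n\le3$ and let Assumption \ref{a:1} hold. Then every analytic observer with resets has the following properties.
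\begin{itemize}
\item[(a)] The conditional law of $w(t_f)$ given the record $s_m$ a.s. has a density on $\rea^{n+12}$. In particular, for every non-constant analytic function $h$ on $\rea^{n+12}$ and every estimate $\hat h$,
$$
\mathbb P\{\hat h(s_m)=h(w(t_f))\}=0 .
$$
\item[(b)] Suppose that after $t_f$ the robot keeps its velocity and does not rotate. Let $\hat r_1(t)$ and $\hat v(t)$ be any Borel functions of $s_m$ and of all measurements on $(t_f,t]$. Then each of the events $\hat r_1(t)-r_1(t)\to0$ and $\hat v(t)-v(t)\to0$ has probability zero.
\end{itemize}
\end{proposition}

\bp (a) We may take $n=3$, by adding independent features that the observer ignores. Let $\Lambda$ collect the coefficients $\lambda_j$ for which $\varphi_j$ is not supported in any of the intervals $I_k=(t_k,t_{k+1})$. It determines all the values $u(t_k)$.

We prove by induction that $w(t_k)$ has a density given $(\Lambda,s_k)$. This is clear for $k=0$. For fixed $u$ the flow of \eqref{model} is a diffeomorphism, so $X(t_k)$ has a density and $y(t_k)\in\calg$ a.s.

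Condition on $(\Lambda,s_k)$. Then $y(t_k)$, $u(t_k)$ and $\zeta(t_k)$ are fixed, and $w_0=w(t_k)$ has a density. The input on $I_k$ is a fixed function plus a random series in $C_0(I_k)$, which is independent of $w_0$. On the open set where the solution exists, consider the analytic map
$$
\mathcal E:(w_0,u)\mapsto\big(\zeta(t_{k+1}^-),X(t_{k+1})\big)\in\rea^{N_k}\times\rea^{21}.
$$
Let $q$ be the accessibility rank of the filter with free $(y,u)$. By Proposition \ref{p:lie}, Lemma \ref{l:rank} and Lemma \ref{l:null}(a), the partial derivative of $\mathcal E$ in $u$ a.s. has rank at least $q+9$.

The twelve quantities
$$
d,\quad\gamma^\top\eta_2,\quad\gamma^\top\eta_3,\quad\gamma^\top(\eta_2\times\eta_3),\quad b_a,\quad b_g
$$
are constants of motion, so variations of $u$ do not change them. By Lemma \ref{l:point}, their derivative in $w_0$ has rank 12 for almost all $w_0$. Hence $\mathcal E$ a.s. has rank at least $q+21$.

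The $\zeta$-component of $\mathcal E$ factors through the endpoint map of the filter with free $(y,u)$, whose rank never exceeds $q$. Where $\mathcal E$ has rank at least $q+21$, that map has rank exactly $q$. By the constant rank theorem it locally takes values in a $q$-dimensional manifold $\mathcal S$. So $\mathcal E$ is locally a submersion into $\mathcal S\times\rea^{21}$.

By separability, countably many such manifolds suffice. By Lemma \ref{l:null}(b), the law of the value of $\mathcal E$ is absolutely continuous with respect to the product of the $q$-dimensional volume on their union and Lebesgue measure on $\rea^{21}$. Therefore $w(t_{k+1})$ has a density given $\zeta(t_{k+1}^-)$ and $y(t_{k+1})$.

The same argument without a filter shows that $X(t_{k+1})$ has a density given $(\Lambda,s_k)$. This property survives restriction to the failure event, which completes the induction. Averaging over $\Lambda$ proves the first assertion. The second follows because the level sets of $h$ are null.

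(b) For $t>t_f$ we have $\Omega=b_g$, $a=-b_a-\gamma(t_f)$ and
$$
z_i(t)=z_i(t_f)-(t-t_f)v(t_f).
$$
Multiplying $(r,v)(t_f)$ by $c>0$ leaves all later measurements unchanged and multiplies $r_1(t)$ and $v(t)$ by $c$. For a fixed record and $v(t_f)\ne0$, either convergence can thus hold for at most one $c$. So it holds only on a null set of values $w(t_f)$, and (a) applies. \done

\begin{remark}\rm
A manoeuvre followed by cruising, as in (b), is the IE scenario simulated in \cite{YJM}. With known gyro bias, Proposition \ref{p:known} handles it with one feature.
\end{remark}

\begin{remark}\rm
A countable union of null events is null. The probability-zero conclusions therefore persist when the observer and its estimate are selected from a countable family, by any rule that may use the entire data. This covers data-dependent dimensions, and finitely many resets triggered at ticks of a digital clock.
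\end{remark}

\section{Observer Design with Four Features}\label{s:four}

A fourth feature makes the shape of the scene computable from snapshots, after which a filter can be tuned to it. We use the following result of Holt and Netravali \cite{HN}; see also \cite{QTM}. For almost all configurations of four points and three calibrated cameras, the three views determine the configuration up to a rigid motion and a scale factor.

\begin{proposition}\label{p:four}\rm
Let $n\ge4$ and $0=t_0<\dots<t_4=t_f$. There is an analytic observer with resets at these times that returns $w(t_f)$ a.s., for every law satisfying Assumption \ref{a:1}. Hence the answer to {\bf P2} is $n=4$.
\end{proposition}

\bp We use the first four features to find $b_g$. Let $\sigma(z)$ consist of their six squared distances and $\det(\eta_2,\eta_3,\eta_4)$. It is constant in time and determines $z$ up to a proper rigid motion. The features are a.s. not coplanar.

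{\em Shape.} Condition on $\Lambda$ as above. The plant has accessibility rank nine. By Lemmas \ref{l:null} and \ref{l:rank}, the rigid motion from $z(t_k)$ to $z(t_{k+1})$ has a density on $SE(3)$, given the past. So the views at $t_0,t_1,t_2$ are a.s. in general position. They determine $\bar\sigma=\sigma(\bar z)$, where $\bar z=z/|\eta_2|$. The reset at $t_2$ stores $\bar\sigma$, which is a semialgebraic function of these views.

{\em Normalized positions.} Let $\rho(y,\bar\sigma)$ minimize $|\sigma(r\circ y)-\bar\sigma|^2$ over $r\in[0,\infty)^4$. Take as its domain the pairs for which the bearings are not all equal and the minimizer is unique, positive and non-degenerate. The cost is locally uniformly coercive there. By the implicit function theorem, the domain is open and $\rho$ is analytic.

For non-coplanar features, $\rho$ is defined and $\bar z=\rho\circ y$, except in two cases:
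\begin{itemize}
\item a proper rigid motion other than the identity sends each $z_i$ to a non-negative multiple of itself;
\item a non-zero infinitesimal rigid motion has velocity parallel to $z_i$ at each $z_i$.
\end{itemize}
For a given motion $(R,\nu)$, the equation $Rx+\nu=kx$ has one solution for each $k\ge0$ with $k\ne1$, and at most a line of solutions for $k=1$. So the first case occurs on a semialgebraic set of dimension at most $6+4=10$ in $\rea^{12}$. The same count applies to $c\times x+\nu=kx$, with $k=0$ as the special value. By \eqref{avoid}, a.s. $\bar z(t)=\rho(y(t),\bar\sigma)\circ y(t)$ for all $t\le t_f$.

{\em Gyro bias.} On $[t_2,t_3]$ the vectors $\bar\eta_i=\bar z_i-\bar z_1$, $i=2,3$, are now available. They satisfy $\dot{\bar\eta}_i=(b_g-\Omega)\times\bar\eta_i$. The filters
$$
\begin{aligned}
\dot m_i&=\bar\eta_i,& m_i(t_2)&=0,\\
\dot n_i&=\Omega\times\bar\eta_i,& n_i(t_2)&=-\bar\eta_i(t_2)
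\end{aligned}
$$
give the linear regression $\bar\eta_i+n_i=b_g\times m_i$. Integrate from zero
$$
\dot\Phi=\textstyle\sum_i(m_i)_\times^\top(m_i)_\times,\quad
\dot{\mathsf Y}=\sum_im_i\times(\bar\eta_i+n_i).
$$
Then $\mathsf Y=\Phi b_g$. The vectors $m_2,m_3$ are independent just after $t_2$, so $\Phi(t_3)$ is invertible. The reset at $t_3$ stores $b_g$, and Proposition \ref{p:known} applies on $[t_3,t_4]$. \done

\section{Concluding Remarks}

For generic motions and analytic observers with resets, an unknown gyro bias raises the number of features needed for exact estimation under IE from one to four. The loss is caused by the finite-dimensional filtering, since a batch method still needs only one feature.

The obstruction concerns exactness after a finite interval of excitation. It does not exclude small errors, or asymptotic convergence under PE. Definition \ref{d:1} also leaves out non-analytic right-hand sides, singular gains, delay lines and measured derivatives such as optical flow. The four-feature design is analysed without noise. Whether Proposition \ref{p:main} holds for all $C^\infty$ filters, and how the best achievable error decreases with the observer dimension, are not settled here.

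\begin{thebibliography}{99}
\bibitem{ABI} A.~Abi, M.~Boughellaba, M.~Wang, and A.~Tayebi. Reduced order observers for monocular visual inertial odometry. arXiv:2609.26612, 2026.
\bibitem{AM} M.~F. Atiyah and I.~G. Macdonald. {\em Introduction to Commutative Algebra}. Addison-Wesley, 1969.
\bibitem{BB} A.~Barrau and S.~Bonnabel. A mathematical framework for IMU error propagation with applications to preintegration. arXiv:2003.03908, 2020.
\bibitem{BM} S.~Bochner and W.~T. Martin. {\em Several Complex Variables}. Princeton Univ. Press, 1948.
\bibitem{DOG} A.~De~Luca, G.~Oriolo, and P.~Robuffo~Giordano. Feature depth observation for image-based visual servoing: Theory and experiments. {\em Int. J. Rob. Res.}, 27(10):1093--1116, 2008.
\bibitem{FOR} C.~Forster, L.~Carlone, F.~Dellaert, and D.~Scaramuzza. On-manifold preintegration for real-time visual-inertial odometry. {\em IEEE Trans. Robot.}, 33(1):1--21, 2017.
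\bibitem{HS} T.~Hamel and C.~Samson. Position estimation from direction or range measurements. {\em Automatica}, 82:137--144, 2017.
\bibitem{HAR} R.~M. Haralick, C.-N. Lee, K.~Ottenberg, and M.~N\"olle. Review and analysis of solutions of the three point perspective pose estimation problem. {\em Int. J. Comput. Vis.}, 13(3):331--356, 1994.
\bibitem{HMS} M.~Hazewinkel, S.~I. Marcus, and H.~J. Sussmann. Nonexistence of finite-dimensional filters for conditional statistics of the cubic sensor problem. {\em Syst. Control Lett.}, 3(6):331--340, 1983.
\bibitem{HN} R.~J. Holt and A.~N. Netravali. Uniqueness of solutions to three perspective views of four points. {\em IEEE Trans. Pattern Anal. Mach. Intell.}, 17(3):303--307, 1995.
\bibitem{KAI} J.~Kaiser, A.~Martinelli, F.~Fontana, and D.~Scaramuzza. Simultaneous state initialization and gyroscope bias calibration in visual inertial aided navigation. {\em IEEE Robot. Autom. Lett.}, 2(1):18--25, 2017.
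\bibitem{KA} D.~Karagiannis and A.~Astolfi. A new solution to the problem of range identification in perspective vision systems. {\em IEEE Trans. Autom. Control}, 50(12):2074--2077, 2005.
\bibitem{MAR} A.~Martinelli. Vision and IMU data fusion: Closed-form solutions for attitude, speed, absolute scale, and bias determination. {\em IEEE Trans. Robot.}, 28(1):44--60, 2012.
\bibitem{NAG} T.~Nagano. Linear differential systems with singularities and an application to transitive Lie algebras. {\em J. Math. Soc. Japan}, 18:398--404, 1966.
\bibitem{ORT21} R.~Ortega, A.~Bobtsov, N.~Nikolaev, J.~Schiffer, and D.~Dochain. Generalized parameter estimation-based observers: Application to power systems and chemical--biological reactors. {\em Automatica}, 129:109635, 2021.
\bibitem{ORT15} R.~Ortega, A.~Bobtsov, A.~Pyrkin, and S.~Aranovskiy. A parameter estimation approach to state observation of nonlinear systems. {\em Syst. Control Lett.}, 85:84--94, 2015.
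\bibitem{QTM} L.~Quan, B.~Triggs, and B.~Mourrain. Some results on minimal Euclidean reconstruction from four points. {\em J. Math. Imaging Vis.}, 24:341--348, 2006.
\bibitem{SON} E.~D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. {\em J. Nonlinear Sci.}, 12:553--583, 2002.
\bibitem{SUS} H.~J. Sussmann. Single-input observability of continuous-time systems. {\em Math. Syst. Theory}, 12:371--393, 1979.
\bibitem{SJ} H.~J. Sussmann and V.~Jurdjevic. Controllability of nonlinear systems. {\em J. Differ. Equ.}, 12:95--116, 1972.
\bibitem{WOB} L.~Wang, R.~Ortega, and A.~Bobtsov. Observability is sufficient for the design of globally exponentially stable state observers for state-affine nonlinear systems. {\em Automatica}, 149:110838, 2023.
\bibitem{WEY} H.~Weyl. {\em The Classical Groups}. Princeton Univ. Press, 1939.
\bibitem{YFO} B.~Yi, L.~Fang, and R.~Ortega. On the solvability of parameter estimation-based observers for nonlinear systems. arXiv:2603.09076, 2026.
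\bibitem{YJM} B.~Yi, C.~Jin, and I.~R. Manchester. Globally convergent visual-feature range estimation with biased inertial measurements. {\em Automatica}, 146:110639, 2022.
\end{thebibliography}

\appendix
\section{Proofs of Lemmas \ref{l:null} and \ref{l:rank}}\label{app:tools}

{\em Proof of Lemma \ref{l:null}.} Consider the slices $x+\mathrm{span}(\varphi_1,\dots,\varphi_k)$. In (a), cover the domain by countably many balls. For each $x$ in a ball, density gives a $k$ for which the function is not identically zero on the intersection of the slice with the ball. This intersection is convex, so the zeros form a null subset of it. In (b), for each $x$ the restriction to some slice is a submersion at $x$. Within a slice, the regular points in the preimage of a null set form a null set. In both cases Fubini's theorem gives a null event for each $k$, and we take the union over $k$. \done

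{\em Proof of Lemma \ref{l:rank}.} Analyticity follows from the implicit function theorem in Banach spaces.

Cover a trajectory by finitely many connected product neighbourhoods in $(t,\chi,u)$. In each of them, by analyticity, the space of values of the accessibility algebra at $(t,\chi)$ does not depend on the input value used to define it. By Nagano's theorem \cite{NAG}, these spaces are carried into each other by the linearized flow. They contain the columns of $\partial f/\partial u$, so the rank is at most $q$.

Suppose the maximal rank on an open subset of a coset were $q'<q$. Choose there an input of rank $q'$ that equals $u_0$ on a short interval $[t',t'+\delta]$. The endpoints of nearby inputs lie in a compact part of a $q'$-dimensional manifold. By $L^1$ approximation, this remains true for small piecewise constant perturbations on $[t',t'+\delta]$.

The flow from $t'+\delta$ to $t''$ is a local diffeomorphism. So the states attainable at time $t'+\delta$ with piecewise constant inputs near $u_0$ lie in a $q'$-dimensional manifold. By the strong accessibility theorem \cite{SJ}, they contain an open subset of a $q$-dimensional manifold, a contradiction. \done

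\section{Proofs of Lemmas \ref{l:point} and \ref{l:alg}}\label{app:geo}

For real or complex vectors $z_i$, differentiation gives
\begin{equation}\label{jac}
\det\frac{\partial\, d(r\circ z)}{\partial r}=8(A_{12}A_{23}A_{31}+A_{21}A_{32}A_{13}),
\end{equation}
where $A_{ij}=z_i^\top(r_iz_i-r_jz_j)$.

{\em Proof of Lemma \ref{l:point}.} For $z=y_0$ and $r_3=1$, the bracket in \eqref{jac} equals
$$
(c_{12}c_{13}-c_{23})r_1+(c_{12}c_{23}-c_{13})r_2+O(r_1^2+r_2^2).
$$
It is not identically zero, and it has a curve of zeros with $r_1r_2\ne0$.

If the vector $r_ly_l$ is normal to the feature triangle, then $r_ic_{il}=r_l$ for both $i\ne l$, which fixes $r$ up to scale. We can therefore choose a zero $r^\star$, with non-zero entries, for which this happens for no $l$. Set $z=r^\star\circ y_0$.

Since the Jacobian is singular, there are numbers $k_i$, not all zero, such that the velocities $k_iz_i$ preserve $d$ to first order. A non-degenerate triangle is infinitesimally rigid, so
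$$
k_iz_i=b^\star\times z_i+\nu,\quad i=1,2,3,
$$
for some $b^\star,\nu$. Independence of the $z_i$ forces $b^\star\ne0$.

The $k_i$ are distinct. Indeed, if $k_i=k_j$, then $z_i-z_j$ is a real eigenvector of $b^\star_\times$. So $k_i=k_j=0$ and $b^\star$ is parallel to $z_i-z_j$. For the third index, $k_l\neq 0$ and $k_lz_l=b^\star\times(z_l-z_i)$ is normal to the triangle, which was excluded.

Now let $(\eta,b)$ vary. For $\{i,j\}=\{2,3\}$ define
$$
\begin{gathered}
N_i=\eta_i\times(b\times\eta_i),\qquad k_i=\frac{N_j^\top(b\times\eta_i)}{N_j^\top\eta_i},\\
U_i=k_i\eta_i-b\times\eta_i,\qquad z^\star=\frac{U_2-U_3}{k_3-k_2}.
\end{gathered}
$$
At the chosen point, the numbers $k_i$ found above satisfy $k_i\eta_i-b^\star\times\eta_i=(k_1-k_i)z_1$. Hence $N_i=(k_i-k_1)\,z_i\times z_1$ there. So at this point the denominators and $N_2\times N_3$ are non-zero, the formulas return $k_2$ and $k_3$, and $z^\star=z_1$.

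By construction, $U_2$ and $U_3$ are identically orthogonal to both $N_2$ and $N_3$. They are therefore multiples of $z^\star$. With $k_1=k_2+U_2^\top z^\star/|z^\star|^2$ we obtain $U_i=(k_1-k_i)z^\star$ for $i=2,3$, which is \eqref{horo}. \done

{\em Proof of Lemma \ref{l:alg}.} We first show that an element $f\in K$ annihilated by all $T_j,V_j$ is a rational function of $(\eta,b)$. Near a point with positive ranges where its denominator is non-zero, $f$ is an analytic function of $(\eta,b)$.

Let $c$ be a unit vector close to the bearing $y_2$ of that point. Any nearby configuration can be translated slightly so that $z_2$ is parallel to $c$. Varying $r_2$ then moves $\eta_2$ along $c$ and fixes $\eta_3$. So $f$ is rational, of bounded degree, along the direction $c$ in $\eta_2$. Take three independent such directions, and do the same for $\eta_3$. In the resulting linear coordinates, together with $b$, the function $f$ is rational in each variable separately. Since the degrees are bounded, the same holds for its holomorphic extension. An analytic function that is rational in each variable separately is rational \cite[Ch.~IX]{BM}.

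(a) Here $f$ is also invariant under simultaneous rotations of $\eta_2,\eta_3$. It is therefore a rational function of their inner products and of $b$ \cite{WEY}, that is, $f\in C$.

(b) For generic $(\eta,b)$, the function
$$
s\mapsto f(e^{sb_\times}\eta_2,e^{sb_\times}\eta_3,b)
$$
is meromorphic and periodic. Its derivative is the constant $L_bf$, which must be zero.

(c) Clearing denominators in $C$ and separating the monomials in $b$, we may assume
\begin{equation}\label{exp}
f=\textstyle\sum_{|\alpha|\le m}f_\alpha(y)\,d^\alpha .
\end{equation}
We show first that $f$ is a polynomial in $z$, and then that each $f_\alpha$ is constant.

Let $h\in\rea\{y\}[r^{\pm1}]$ be annihilated by all $T_j$. It is also annihilated by $\pi(E_i)$, where $E_i=z_i\cdot\partial_{z_i}=r_i\partial_{r_i}$ and $\pi$ is a monic polynomial of some degree $k$. The operator $[T_c,E_i]=c\cdot\partial_{z_i}$ commutes with $T_c$. Hence
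$$
0=T_c^k\,\pi(E_i)h=k!\,(c\cdot\partial_{z_i})^kh
$$
for all $c$ and $i$, so $h$ is a polynomial in $z$. This applies to each $T_jf$ and to $f-\sum_j(e_j^\top z_1)T_jf$. Thus $f$ is a polynomial in $z$.

Let $\mathcal O\subset(\mathbb C^3)^3$ be the Zariski open set on which \eqref{jac} is a non-zero polynomial in $r$. For $z\in\mathcal O$ the polynomials $d(r\circ z)^\alpha$ in $r$ are linearly independent. So the identity in $r$
$$
f(r\circ z)=\textstyle\sum_{|\alpha|\le m}f_\alpha\, d(r\circ z)^\alpha
$$
is a linear system of full column rank for the numbers $f_\alpha$. By \eqref{exp} it is solvable on a real open set. Its augmented minors then vanish identically, so it is solvable on all of $\mathcal O$. The solution is regular on $\mathcal O$ and, by uniqueness, unchanged when any $z_i$ is rescaled. Each $f_\alpha$ is thus a regular function on an open subset of $(\mathbb{CP}^2)^3$.

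This subset contains all of $\mathbb{CP}^2\times\{([e_2],[e_3])\}$. To see this, take $z_1=(x_1,x_2,x_3)\ne0$, $z_2=e_2$ and $z_3=e_3$. At $r_1=0$ the bracket in \eqref{jac} equals $-r_2r_3(x_2r_2+x_3r_3)$. If $x_2=x_3=0$, the bracket equals $2x_1^2r_1r_2r_3$. So it is never the zero polynomial.

By compactness, the subset contains the product of $\mathbb{CP}^2$ with a neighbourhood of $([e_2],[e_3])$. Holomorphic functions on $\mathbb{CP}^2$ are constant, so the rational function $f_\alpha$ does not depend on $z_1$. By symmetry it does not depend on $z_2$ or $z_3$ either. Hence $f\in C$. \done

\end{document}
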